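# Gaussian rates under every norm for latent correlation matrix estimation in transelliptical distributions, without a condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall's tau is the standard tool for estimating the latent correlation matrix $\Sigma$ of a high dimensional transelliptical distribution. It has been compared with the Gaussian sample covariance matrix one norm at a time, often under a bound on the condition number of $\Sigma$ or under the sign sub-Gaussian condition of Han and Liu. We prove a comparison for all norms at once, with no assumption on $\Sigma$. In every dimension and at every sample size, the error of the Kendall's tau matrix is dominated in the convex order by $C\|\Sigma\|_2$ times the difference of two white Wishart matrices. The factor $\|\Sigma\|_2$ is optimal, and $\Sigma$ may be singular. A debiased sine transform gives the corresponding guarantee for $\Sigma$ itself. The main step is a sharp Hanson–Wright inequality for the signs of an arbitrary centered Gaussian vector. It holds even though convex concentration fails for such signs, and even though the inequality is false for other bounded functions of the coordinates.

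## 1. Introduction

Most methods for large correlation matrices start from a pilot estimator and then regularize it. Each method needs the error of the pilot in its own norm. Thresholding uses the element-wise supremum norm, sparse principal component analysis uses the restricted spectral norm, and tapering uses a weighted spectral norm.

For Gaussian data one inequality covers all of these. Let $\hat\Sigma^{P}$ and $W_n$ be the uncentered sample covariance matrices of $n$ observations from $N_d(0,\Sigma)$ and $N_d(0,I_d)$. Symmetrization and Jensen's inequality give
$$
\mathbb E\|\hat\Sigma^{P}-\Sigma\|\le 2\|\Sigma\|_2\,\mathbb E\|W_n-I_d\|\qquad\text{for every norm }\|\cdot\|. \tag{1.1}
$$

The transelliptical family allows heavy tails and unknown monotone transformations of the coordinates. The sample covariance matrix is then replaced by the Kendall's tau matrix $\hat T$, whose mean $T$ determines $\Sigma$. Han and Liu [12] asked whether Gaussian rates survive this replacement. They treated the spectral norm up to a logarithmic factor. They treated the restricted spectral norm under a sign sub-Gaussian condition, which they verified for certain block compound symmetric matrices. Their bounds scale with $\|\Sigma\|_2$ and do not involve the smallest eigenvalue.

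This paper proves the full analogue of (1.1) on that same scale.

First, we consider linear functionals. For every transelliptical distribution, every symmetric $A$ and every $t\ge1$, with probability at least $1-2e^{-t}$,
$$
|\operatorname{Tr}A(\hat T-T)|\le C\|\Sigma\|_2\Big(\|A\|_F\sqrt{\frac tn}+\|A\|_2\frac tn\Big).
$$
The sign sub-Gaussian condition corresponds to the case where $A$ has rank one.

Secondly, we consider arbitrary norms and show that
$$
\mathbb E\|\hat T-T\|\le C\|\Sigma\|_2\,\mathbb E\|W_n-I_d\|\qquad\text{for every norm }\|\cdot\|. \tag{1.2}
$$
Higher moments and tail probabilities transfer as well. Once $n\ge C\log(ed)$, the same bounds hold for an explicit estimator of $\Sigma$. A deviation bound proved in any norm for standard Gaussian data is therefore available throughout the transelliptical family.

### 1.1. Discussion with related works

Spectral norm bounds for Kendall's tau were obtained by Han and Liu [12] and Wegkamp and Zhao [22], and for Gaussian copulas by Mitra and Zhang [19]. Dirksen et al. [9] studied masked spectral norms in the related problem of one-bit covariance estimation. Each of these analyses is tied to its norm.

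Barber and Kolar [2] proved that the sign vector of a Gaussian is sub-Gaussian, with a constant given by the condition number of $\Sigma$. Zou and Vershynin [24] extended this to functions with bounded differences, again in terms of the condition number. Both arguments smooth the sign with independent noise extracted from $\Sigma$. A singular $\Sigma$ need not contain such noise.

For linear forms in the signs, the condition number can be replaced by $\|\Sigma\|_2$ through the Gaussian Hölder inequality of Chen et al. [7]; see, for example, [15, Corollary 6.5]. Quadratic forms are different. The Hanson–Wright inequality is usually derived from independence [20] or from convex concentration [1]. Proposition 3.4 shows that neither convex concentration nor sub-Gaussianity can explain our results.

Our proofs borrow several ideas. The sign martingale in Section 5.1 is the Krivine diffusion of Eldan and Naor [10], and we control it with the classical mean-field functional of an Ising model. The passage from scalar bounds to the convex order uses:

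- the comparison theorem of van Handel [21];
- a coupling of Hua et al. [14];
- the information-theoretic approach to suprema of Liu [18] and Zadik [23];
- a matrix version of the splitting familiar from Bernoulli processes [3].

### 1.2. Notation system

For a matrix $A$, we write $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $A_{j*}$ for the $j$th row. We put $\langle A,B\rangle=\operatorname{Tr}(A^TB)$ and denote the Hadamard product by $\circ$. Inequalities between symmetric matrices refer to the semidefinite order. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\mathcal I$ denotes mutual information. The letters $c,C$ denote positive absolute constants that may change from line to line.

For integrable random vectors or matrices, $U\preceq V$ means that $\mathbb E\Psi(U)\le\mathbb E\Psi(V)$ for every real convex function $\Psi$. This is the *convex order*. It is preserved by linear maps and by independent sums, and $\mathbb E(U\mid\mathcal G)\preceq U$. If $V$ is centered, then $aV\preceq bV$ for $0\le a\le b$. If $U_1\preceq a_1V$ and $U_2\preceq a_2V$ with $a_1,a_2>0$, then $U_1+U_2\preceq(a_1+a_2)V$, whatever the joint law.

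### 1.3. Paper organization

Section 2 describes the model and the estimators. Section 3 treats linear functionals, and Section 4 treats arbitrary norms. The proofs are in Section 5, and Section 6 contains concluding remarks. Results quoted from the literature are stated in the Appendix.

## 2. Preliminaries and background overview

### 2.1. Transelliptical distribution family

**Definition 2.1.** Let $\Sigma=LL^T$ be a correlation matrix of rank $r$, with $L\in\mathbb R^{d\times r}$. We write $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ if the $f_j$ are strictly increasing and $(f_1(X_1),\dots,f_d(X_d))^T$ has the law of $\xi LU$. Here $U$ is uniform on the unit sphere of $\mathbb R^r$, and $\xi>0$ is independent of $U$.

We assume that the margins are continuous, which is automatic when $r\ge2$. Throughout,
$$
\lambda:=\|\Sigma\|_2,\quad Z\sim N_d(0,\Sigma),\quad S:=\operatorname{sign}(Z),\quad T:=\mathbb ESS^T=\tfrac2\pi\arcsin\Sigma,\quad \Gamma:=SS^T-T,
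$$
where scalar functions act entry by entry. Note that $\lambda\ge1$ and $\sum_k\Sigma_{jk}^2\le\lambda$ for each $j$.

Let $\tilde X$ be an independent copy of $X$. A difference of independent spherical vectors is spherical, so (see [17])
$$
\operatorname{sign}(X-\tilde X)\overset{d}{=}S. \tag{2.1}
$$

### 2.2. Latent generalized correlation matrix estimation

Let $x_1,\dots,x_n$, with $n\ge2$, be independent copies of $X$. The Kendall's tau matrix and the usual estimator of $\Sigma$ are
$$
\hat T:=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(x_i-x_{i'})\operatorname{sign}(x_i-x_{i'})^T,\qquad \hat\Sigma:=\sin\big(\tfrac\pi2\hat T\big).
$$

The entries of $\hat\Sigma$ have a bias of order $1/n$, which some norms detect. We remove it by estimating each term of the sine series without bias. For odd $k$, let $a_k:=(-1)^{(k-1)/2}(\pi/2)^k/k!$. Let $\hat T_{k,1},\dots,\hat T_{k,k}$ be the Kendall's tau matrices of $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations. Let $q$ be the smallest positive odd integer with $d(\pi/2)^{q+2}/(q+2)!\le n^{-1/2}$, and define
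$$
\check\Sigma:=\sum_{k\le q,\ k\text{ odd}}a_k\,\hat T_{k,1}\circ\cdots\circ\hat T_{k,k}.
$$

Statements about $\check\Sigma$ assume $n\ge2q$. This holds when $n\ge C\log(ed)$, because $q\le C\log(nd)$. Taylor's theorem gives
$$
\|\mathbb E\check\Sigma-\Sigma\|_F\le n^{-1/2}. \tag{2.2}
$$

## 3. Rate of convergence for linear functionals

The following inequality is the basis of the paper.

**Theorem 3.1.** *For every correlation matrix $\Sigma$ and every symmetric $A$ with $\|A\|_2\le c/\|\Sigma\|_2$,*
$$
\mathbb E\exp\big(S^TAS-\mathbb ES^TAS\big)\le\exp\big(C\|\Sigma\|_2^2\|A\|_F^2\big).
$$

The arcsine series gives $T\ge\frac2\pi\Sigma$. Taking $A=tvv^T$ therefore shows that the sign sub-Gaussian condition of [12] holds on the whole transelliptical family. General $A$ yields the next result.

**Theorem 3.2.** *Let $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$, and let $E$ be either $\hat T-T$ or $\check\Sigma-\Sigma$. For every symmetric $A$ and every $t\ge1$, with probability at least $1-2e^{-t}$,*
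$$
|\langle A,E\rangle|\le C\|\Sigma\|_2\Big(\|A\|_F\sqrt{\frac tn}+\|A\|_2\frac tn\Big).
$$

One consequence is an oracle inequality for an arbitrary list of candidate structures.

**Corollary 3.3.** *Let $\mathcal M$ be a finite set of correlation matrices. Suppose that $\Sigma$ and all members of $\mathcal M$ have spectral norm at most $\bar\lambda$. Let $\tilde\Sigma\in\mathcal M$ be closest to $\check\Sigma$ in Frobenius norm. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$
\|\tilde\Sigma-\Sigma\|_F\le\min_{\Sigma'\in\mathcal M}\|\Sigma'-\Sigma\|_F+C\bar\lambda\sqrt{\frac{\log|\mathcal M|+t}{n}}.
$$

The next example shows what changes when $\Sigma$ is not well conditioned.

**Proposition 3.4.** *Let $d=2m$, and let $\eta_0,\eta_1,\dots$ be independent standard normal variables. For $k\le m$, put*
$$
Z_k=\eta_k,\qquad Z_{m+k}=\sqrt{1-1/m}\,\eta_k+\eta_0/\sqrt m.
$$
*Then $\|\Sigma\|_2\le3$, and the following limits hold in probability as $m\to\infty$:*
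$$
m^{-1/4}\Big\{\sum_{k\le m}(S_k-S_{m+k})^2\Big\}^{1/2}\to2(2\pi)^{-1/4}|\eta_0|^{1/2},
$$
$$
\frac1m\sum_{k\le m}\sin(\sqrt{m-1}\,Z_k)\sin(\sqrt m\,Z_{m+k})\to\frac12\cos\eta_0.
$$

By the first limit, a convex $\sqrt2$-Lipschitz function of $S$ can fluctuate on the scale $d^{1/4}$. So $S$ has no dimension-free convex concentration.

By the second, Theorem 3.1 becomes false if the signs are replaced by other bounded odd functions, since a quadratic form with $\|A\|_F\asymp\sqrt d$ then fluctuates on the scale $d$. That vector of sines is still sub-Gaussian by (A.1). Theorem 3.1 is thus not a consequence of sub-Gaussianity.

## 4. Rate of convergence under an arbitrary norm

Let $W_n'$ be an independent copy of $W_n$. Our main result is the following.

**Theorem 4.1.** *For every $d$, every $n\ge2$ and every $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$,*
$$
\hat T-T\preceq C\|\Sigma\|_2\,(W_n-W_n').
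$$
*The same bound holds for $\check\Sigma-\mathbb E\check\Sigma$.*

Call a seminorm on symmetric matrices *sign invariant* if $\|DMD\|=\|M\|$ for every diagonal $D$ with entries $\pm1$. Examples include the element-wise, spectral, restricted spectral and Schatten norms, the $\ell_p$ operator norms, and their masked versions.

**Theorem 4.2.** *Let $\|\cdot\|$ be any seminorm on symmetric matrices, and let $E$ be $\hat T-T$ or $\check\Sigma-\Sigma$. If the seminorm is sign invariant, $E$ may also be $\hat\Sigma-\Sigma$.*

*(i) For every $p\ge1$,*
$$
(\mathbb E\|E\|^p)^{1/p}\le C\|\Sigma\|_2\,(\mathbb E\|W_n-I_d\|^p)^{1/p}.
$$

*(ii) For $0<\alpha\le e^{-6}$ and $t>0$,*
$$
\mathbb P(\|W_n-I_d\|>t)\le\alpha\quad\Longrightarrow\quad\mathbb P(\|E\|>C\|\Sigma\|_2\,t)\le\alpha.
$$

For example, let $\|M\|_{2,s}$ be the maximum of $|v^TMv|$ over $s$-sparse unit vectors. The standard Wishart bound gives, without any condition,
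$$
\mathbb E\|\hat\Sigma-\Sigma\|_{2,s}\le C\|\Sigma\|_2\Big(\sqrt{\frac{s\log(ed/s)}n}+\frac{s\log(ed/s)}n\Big).
$$

The theorem applies equally to norms defined by semidefinite relaxations, and to norms that average many entries. Applying it to the seminorm $\|\mathcal L(\cdot)\|$ gives the following.

**Corollary 4.3.** *For every linear map $\mathcal L$ on symmetric matrices and every norm,*
$$
\mathbb E\|\mathcal L(\check\Sigma)-\Sigma\|\le\|\mathcal L(\Sigma)-\Sigma\|+C\|\Sigma\|_2\,\mathbb E\|\mathcal L(W_n-I_d)\|.
$$

This covers tapering [6], masking [16] and Toeplitz averaging [5]. In the Toeplitz case, the spectral density may vanish on whole intervals.

**Remark 4.4.** The factor $\|\Sigma\|_2$ cannot be reduced. Take Gaussian data whose first $s\ge2$ coordinates are $(\eta_0+\eta_j)/\sqrt2$ and whose other coordinates are independent, so that $\lambda=(s+1)/2$. Let $v$ be the normalized indicator of the first $s$ coordinates.

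Given the factor $\eta_0$ of $x_1$, the kernel $\langle v,\operatorname{sign}(x_1-x_2)\rangle^2$ has mean $1+(s-1)\chi(\eta_0)$ for a fixed nonconstant function $\chi$. Hoeffding's variance formula gives $\operatorname{Var}(v^T\hat Tv)\ge c\lambda^2/n$, while $v^T(W_n-W_n')v$ has variance $4/n$.

**Remark 4.5.** Debiasing is needed for general norms. Take Gaussian data made of $d/2$ independent pairs with correlation $1/2$, and let $A$ equal $d^{-1/2}$ on the corresponding off-diagonal entries and zero elsewhere. A second order expansion gives $|\mathbb E\langle A,\hat\Sigma-\Sigma\rangle|\asymp\sqrt d/n$. This exceeds the Gaussian rate $n^{-1/2}$ when $d\gg n$.

## 5. Technical proofs

### 5.1. Proof of Theorem 3.1

The proof uses only that $\Sigma$ is a correlation matrix with $\Sigma\le\lambda I_d$. By considering $(1-\varepsilon)\Sigma+\varepsilon I_d$ and letting $\varepsilon\to0$, we may assume that $\Sigma$ is invertible. Since $\Gamma$ has zero diagonal, we may also delete the diagonal of $A$, which at most doubles $\|A\|_2$.

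In Steps 1–3 we assume that
$$
\|A\|_2\le c_0/\lambda,\qquad\max_j\|A_{j*}\|_2^2\le c_0/\lambda^3, \tag{5.1}
$$
where $c_0$ is a small absolute constant. The constants $C$ in these steps do not depend on $c_0$. Step 4 removes the condition on the rows.

*Step 1: The sign martingale.* Let $Z(t)$, $0\le t\le1$, be a Brownian motion with covariance $\Sigma$ and $Z(1)=Z$. For $t<1$, put
$$
y_j:=\frac{Z_j(t)}{\sqrt{1-t}},\qquad M_j:=\mathbb E(S_j\mid\mathcal F_t)=2\Phi(y_j)-1,\qquad b_j:=\frac{2\varphi(y_j)}{\sqrt{1-t}}.
$$
Then $dM_j=b_j\,dZ_j$. The covariation rate $\Xi:=(b_j\Sigma_{jk}b_k)$ of $M$ satisfies
$$
\Xi\le\lambda\operatorname{diag}(b_j^2). \tag{5.2}
$$

Let $\theta_j(t):=\int_0^t(1+y_j^2)b_j^2\,du$. We claim that
$$
\mathbb E\exp\Big(\sum_j\beta_j\theta_j(1)\Big)\le\exp\Big(8\sum_j\beta_j\Big)\qquad\text{if }0\le\beta_j\le\frac1{32\lambda}. \tag{5.3}
$$

Let $\psi$ be the even function on $[-1,1]$ with $\psi(\pm1)=0$ and $\psi''(2\Phi(y)-1)=-(1+y^2)$. Then $|\psi'|\le\int_0^\infty2(1+y^2)\varphi(y)\,dy=2$, and $0\le\psi\le2$.

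The process $\sum_j\beta_j\{\theta_j(t)+4\psi(M_j)\}$ has drift $-\sum_j\beta_j(1+y_j^2)b_j^2$. By (5.2), half its quadratic variation rate is at most $32\lambda\sum_j\beta_j^2b_j^2\le\sum_j\beta_jb_j^2$. Its exponential is therefore a nonnegative local supermartingale, and Fatou's lemma gives (5.3).

In what follows, $\Theta:=\lambda^2\sum_j\|A_{j*}\|_2^2\,\theta_j(1)$.

*Step 2: Splitting the quadratic form.* Let $Z'\sim N_d(0,\Sigma)$. For $j\ne k$, the derivative of $\mathbb E(S_jS_k\mid\mathcal F_t)$ with respect to $Z_j(t)$ is $b_jh_{jk}$, where, with $y$ held fixed,
$$
h_{jk}:=\mathbb E\{\operatorname{sign}(y_k+Z_k')\mid Z_j'=-y_j\}.
$$
We have
$$
|h_{jk}-M_k|\le4|\Sigma_{jk}|(1+|y_j|). \tag{5.4}
$$
This is trivial if $|\Sigma_{jk}|>1/2$. Otherwise the function $\zeta(u):=2\Phi\{(y_k+u)(1-\Sigma_{jk}^2)^{-1/2}\}-1$ is 1-Lipschitz, and (5.4) follows from $h_{jk}=\zeta(-\Sigma_{jk}y_j)$ and $M_k=\mathbb E\zeta(\Sigma_{jk}Z_j')$.

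Itô's formula gives $\langle A,\Gamma\rangle=N_1+N_1'$, where
$$
N_t:=2\int_0^t(AM)^TdM,\qquad N_t':=2\sum_j\int_0^t\sum_{k\ne j}A_{jk}(h_{jk}-M_k)\,dM_j.
$$
By (5.4) and the Cauchy–Schwarz inequality, the square of the $j$th integrand in $N'$ is at most $C\lambda\|A_{j*}\|_2^2(1+y_j^2)$. By (5.2), the quadratic variation of $N'$ is at most $C\Theta$. Hence
$$
\mathbb E\exp(3N_1'-C\Theta)\le1. \tag{5.5}
$$

*Step 3: A mean-field correction.* We now prove that
$$
\mathbb E\exp(3N_1-C\Theta)\le1. \tag{5.6}
$$
The quadratic variation of $N$ is not bounded by $C\Theta$. We compensate for this by adding a function of $M$ to $N$.

Put $p:=4\lambda$ and $B:=6pA$. If $c_0$ is small, (5.1) gives
$$
\|B\|_2\le1/40,\qquad\lambda\max_j\|B_{j*}\|_2^2\le1/40.
$$
For $z\in(-1,1)^d$, define
$$
F(z):=\frac1p\max_{m\in[-1,1]^d}\Big\{\frac12m^TBm-\sum_j\mathrm{kl}(m_j,z_j)\Big\},
$$
where
$$
\mathrm{kl}(u,v):=\frac{1+u}2\log\frac{1+u}{1+v}+\frac{1-u}2\log\frac{1-u}{1-v}.
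$$
Taking $m=z$ shows that $F(z)\ge3z^TAz$. Since $\mathrm{kl}(u,0)\ge u^2/2$, we have $F(0)=0$.

The objective is strictly concave in $m$. Its maximizer is interior and solves
$$
\operatorname{artanh}m_j-\operatorname{artanh}z_j=(Bm)_j,
$$
so it is smooth in $z$. At the maximizer, set
$$
\Lambda:=\operatorname{diag}(1-m_j^2),\quad R:=(\Lambda^{-1}-B)^{-1},\quad\delta_j:=\frac{m_j-z_j}{1-z_j^2},\quad\rho_j:=\frac{1-m_j^2}{1-z_j^2},
$$
and $\rho:=\operatorname{diag}(\rho_j)$. Then $0\le R\le2I_d$ and $|\rho_j-1|\le2|\delta_j|$.

The envelope theorem gives $p\nabla F=\delta$. With $V:=\operatorname{diag}\{(1-z_j^2)^{-1}\}$, the Jacobian of $m$ is $RV$. Differentiating $\delta$ and using $R=\Lambda+\Lambda(B+BRB)\Lambda$, we obtain
$$
p\nabla^2F=V(R-\Lambda)V-\operatorname{diag}(\delta_j^2)=\rho(B+BRB)\rho-\operatorname{diag}(\delta_j^2).
$$

Let $Y_t:=3N_t+F(M)-3M^TAM$, so that $Y_0=0$ and $Y_t\ge3N_t$. The martingale part of $dY$ is $p^{-1}\delta^TdM$. Write
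$$
\mathcal E:=\sum_jb_j^2\delta_j^2,\qquad\mathcal H:=\sum_jb_j^2\|B_{j*}\|_2^2.
$$
By Itô's formula, the drift of $e^Y$ is $e^Y(J_1+J_2+J_3-\mathcal E)/(2p)$, where
$$
J_1:=\langle\rho B\rho-B,\Xi\rangle,\qquad J_2:=\langle\rho BRB\rho,\Xi\rangle,\qquad J_3:=p^{-1}\delta^T\Xi\delta.
$$

By (5.2), $J_3\le\mathcal E/4$. The matrix $\rho BRB\rho$ is positive semidefinite and $\rho_j^2\le2+8\delta_j^2$, so (5.2) also gives
$$
J_2\le2\lambda\sum_j\rho_j^2b_j^2\|B_{j*}\|_2^2\le4\lambda\mathcal H+\tfrac25\mathcal E.
$$

For $J_1$, put $u_j:=b_j(\rho_j-1)$, so that $\|u\|_2^2\le4\mathcal E$. Schur's inequality gives $\|\Sigma\circ B\|_2\le\|B\|_2$. The Cauchy–Schwarz inequality, applied to each row, gives $\|(\Sigma\circ B)b\|_2^2\le\lambda\mathcal H$. Therefore
$$
J_1=2u^T(\Sigma\circ B)b+u^T(\Sigma\circ B)u\le4\sqrt{\lambda\mathcal H\mathcal E}+\tfrac1{10}\mathcal E\le16\lambda\mathcal H+\tfrac7{20}\mathcal E.
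$$

The three multiples of $\mathcal E$ add up to $\mathcal E$, so the drift of $e^Y$ is at most $\frac52\mathcal He^Y$. Thus $\exp(Y_t-\frac52\int_0^t\mathcal H)$ is a nonnegative local supermartingale. Since $\int_0^1\mathcal H\le576\,\Theta$, Fatou's lemma proves (5.6).

By Hölder's inequality, (5.5) and (5.6),
$$
\mathbb Ee^{\langle A,\Gamma\rangle}\le(\mathbb Ee^{2C\Theta})^{1/3}.
$$
If $c_0$ is small, (5.1) allows us to apply (5.3) with $\beta_j=2C\lambda^2\|A_{j*}\|_2^2$. This proves the theorem under (5.1).

*Step 4: Heavy rows.* Now assume only that $\|A\|_2\le c/\lambda$. Let $\Pi$ be the coordinate projection onto
$$
K:=\{j:\|A_{j*}\|_2^2>c_0/(4\lambda^3)\},
$$
and note that $|K|\le C\lambda^3\|A\|_F^2$. Put $A':=(I_d-\Pi)A(I_d-\Pi)$. For small $c$, the matrix $2A'$ satisfies (5.1).

With $A'':=A(2I_d-\Pi)$, the remaining part satisfies
$$
2|S^T(A-A')S|=2|\langle\Pi S,A''S\rangle|\le\frac{2|K|}\lambda+\frac\lambda2\|A''S\|_2^2.
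$$
Let $g$ be an independent standard Gaussian vector. For small $c$, (A.2) gives
$$
\mathbb Ee^{\lambda\|A''S\|_2^2/2}=\mathbb Ee^{\sqrt\lambda\langle g,A''S\rangle}\le\mathbb Ee^{\lambda^2\|A''^Tg\|_2^2/2}\le e^{\lambda^2\|A''\|_F^2}.
$$
Jensen's inequality bounds the mean in the same way. Hence $\mathbb Ee^{2\langle A-A',\Gamma\rangle}\le e^{C\lambda^2\|A\|_F^2}$. The Cauchy–Schwarz inequality combines this with the bound for $2A'$. $\square$

### 5.2. Proofs of Theorem 3.2, Corollary 3.3 and Proposition 3.4

Let $\bar\Gamma_n$ be the average of $n$ independent copies of $\Gamma$.

**Lemma 5.1.** *Let $E_0$ be $\hat T-T$ or $\check\Sigma-\mathbb E\check\Sigma$. For every convex $\Psi$,*
$$
\mathbb E\Psi(E_0)\le\max_{\pm,\,D}\mathbb E\Psi(\pm C\,D\bar\Gamma_nD),
$$
*where $D$ ranges over the diagonal matrices with entries $\pm1$.*

*Proof.* Following Hoeffding [13], write $\hat T_{k,l}$ as an average, over permutations of its block, of means over $m:=\lfloor n/(2k)\rfloor\ge n/(4k)$ disjoint pairs. By (2.1) and Jensen's inequality, $\hat T_{k,l}-T\preceq\bar\Gamma_m$. Also, $\bar\Gamma_m$ is a conditional expectation of $(n/m)\bar\Gamma_n$. Hence
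$$
\hat T_{k,l}-T\preceq4k\bar\Gamma_n.
$$
The case $k=1$ settles $\hat T$.

For $\check\Sigma$, telescoping gives
$$
\check\Sigma-\mathbb E\check\Sigma=\sum_ka_k\sum_{l=1}^kP_{k,l}\circ(\hat T_{k,l}-T),\qquad P_{k,l}:=\hat T_{k,1}\circ\cdots\circ\hat T_{k,l-1}\circ T^{\circ(k-l)}.
$$
The matrix $P_{k,l}$ is independent of $\hat T_{k,l}$. It is a convex combination of matrices $\epsilon\epsilon^T$ with $\epsilon\in\{\pm1\}^d$, so $P_{k,l}\circ M$ is a convex combination of matrices $DMD$.

Now apply Jensen's inequality with weight proportional to $4k|a_k|$ on the term $(k,l)$. The normalizing constant is at most $\sum_k4k^2|a_k|\le C$. $\square$

*Proof of Theorem 3.2.* Lemma 5.1 and Theorem 3.1 give
$$
\mathbb Ee^{u\langle A,E_0\rangle}\le\exp(Cu^2\lambda^2\|A\|_F^2/n)\qquad\text{for }|u|\le cn/(\lambda\|A\|_2).
$$
Chernoff's bound proves the claim for $E_0$. By (2.2), the bias adds at most $\|A\|_F/\sqrt n$. $\square$

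*Proof of Corollary 3.3.* Let $\Sigma_0\in\mathcal M$ be closest to $\Sigma$. Put $u:=\|\tilde\Sigma-\Sigma\|_F$ and $v:=\|\Sigma_0-\Sigma\|_F$. The definition of $\tilde\Sigma$ gives
$$
u^2\le v^2+2\langle\tilde\Sigma-\Sigma_0,\check\Sigma-\Sigma\rangle.
$$
Apply Theorem 3.2 to each $\Sigma'-\Sigma_0$ and take a union bound. With $\varepsilon:=C\bar\lambda\{(\log|\mathcal M|+t)/n\}^{1/2}$, this yields $u^2\le v^2+2\varepsilon(u+v)+2\varepsilon^2$. Hence $u\le v+4\varepsilon$. $\square$

*Proof of Proposition 3.4.* The two diagonal blocks of $\Sigma$ have norms at most 1 and 2, so $\|\Sigma\|_2\le3$.

Given $\eta_0$, the number of $k$ with $S_k\ne S_{m+k}$ is binomial, with mean
$$
m\{\Phi(|\eta_0|/\sqrt{m-1})-1/2\}\sim|\eta_0|\sqrt{m/(2\pi)}.
$$
This gives the first limit.

In the second sum, the $k$th term equals $\frac12\cos\eta_0-\frac12\cos(2\sqrt{m-1}\,\eta_k+\eta_0)$. Given $\eta_0$, the subtracted terms are independent and bounded, and their common mean tends to zero. $\square$

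### 5.3. Proof of Theorem 4.1

Let $g,g'$ be independent standard Gaussian vectors, and put $H:=(gg'^T+g'g^T)/2$. Rotating the pair $(g,g')$ by $\pi/4$ shows that
$$
2H\overset d=gg^T-g'g'^T. \tag{5.7}
$$
We first treat matrices of bounded spectral norm.

**Lemma 5.2.** *Let $M$ be a random symmetric matrix with $\|M\|_2\le1$. Suppose that $\mathbb Ee^{\langle A,M\rangle}\le e^{\|A\|_F^2}$ for every symmetric $A$ with $\|A\|_2\le1$. Then $M\preceq CH$.*

*Proof.* The hypothesis implies $\mathbb EM=0$. By monotone convergence, it suffices to consider
$$
\Psi=\max_{U\in\mathcal A}\{\langle U,\cdot\rangle+m(U)\},
$$
where $\mathcal A$ is a finite set of symmetric matrices and $m$ is real valued. We show that every $\mathcal A$-valued function $A$ of $M$ satisfies
$$
\mathbb E\langle A,M\rangle\le Cw,\qquad w:=\mathbb E\Psi(H)-\mathbb Em(A). \tag{5.8}
$$
Taking $A$ to be the maximizer in $\Psi(M/C)$ then gives $\mathbb E\Psi(M/C)\le\mathbb E\Psi(H)$.

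*Step 1: An information bound.* Take $g,g'$ independent of $A$, and observe $O_s:=(g,\,sAg+g')$. Let $e(s)$ be the minimum mean squared error for estimating $Ag$ from $O_s$. As in [23], consider
$$
\phi(s):=\max_{U\in\mathcal A}\Big\{g'^T(U-A)g+m(U)-m(A)-\frac s2\|(U-A)g\|_2^2\Big\}\ge0.
$$
The maximizer $U_s$ can be chosen as a function of $O_s$, because it also maximizes $\langle sAg+g',Ug\rangle-\frac s2\|Ug\|_2^2+m(U)$.

We have $\mathbb E\phi(0)=w$, and $\phi'(s)=-\frac12\|(U_s-A)g\|_2^2$ for almost every $s$. Hence $\int_0^\infty e(s)\,ds\le2w$.

Put $\iota_k:=\mathcal I(A;O_{2^k})$ for $k\in\mathbb Z$. By (A.3), applied conditionally on $g$, we have $\iota_k=\int_0^{2^k}s\,e(s)\,ds$, and $e$ is nonincreasing. It follows that
$$
\sum_k2^{-k}\iota_k\le4w,\qquad4^ke(2^k)\le2\iota_k. \tag{5.9}
$$

*Step 2: Approximations of $A$.* Fix a large integer $L$. Below, $o(1)$ refers to $L\to\infty$ with everything else fixed.

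For $-L\le k<L$, generate $O_{2^k}$ with fresh Gaussian vectors, and draw $A_k$ from the posterior law of $A$ given this observation. Given $A$, the $A_k$ are independent of each other and of $M$, and $\mathcal I(A;A_k)\le\iota_k$. Put $A_L:=A$, and redefine $\iota_L:=\log|\mathcal A|$. The sequence $\iota_k$ remains nondecreasing, and
$$
\sum_{|k|\le L}2^{-k}\iota_k\le4w+o(1).
$$

Let $\Delta_k:=2^k(A-A_k)$. Fix $k<L$, and let $g$ be the vector appearing in $O_{2^k}$. Given $O_{2^k}$, the matrices $A$ and $A_k$ are independent with the same law. By (5.9),
$$
\mathbb E\|\Delta_kg\|_2^2=2\cdot4^ke(2^k)\le4\iota_k.
$$
Since $g$ is independent of $A$,
$$
\mathcal I(g;A,A_k)=\mathcal I(g;A_k\mid A)\le\mathcal I(A,O_{2^k};A_k)=\mathcal I(O_{2^k};A_k)=\iota_k.
$$
For a fixed symmetric $\Delta$, the exponential of $\frac12\log\det(I_d+\Delta^2)-\frac12\|\Delta g\|_2^2$ has mean one. So (A.4) gives
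$$
\mathbb E\log\det(I_d+\Delta_k^2)\le6\iota_k.
$$

For a symmetric $B$ with eigenvalues $\mu_i$, define
$$
r(B):=\sum_i\min(1,\mu_i^2)=\min_{B'}\{\operatorname{rank}B'+\|B-B'\|_F^2\}.
$$
The first expression gives $r(B)\le2\log\det(I_d+B^2)$. The second, which follows from the Eckart–Young theorem, gives $r(B_1+B_2)\le2r(B_1)+2r(B_2)$.

For $-L<k\le L$, put $D_k:=2^k(A_k-A_{k-1})=2\Delta_{k-1}-\Delta_k$. We conclude that
$$
\mathbb Er(\Delta_k)+\mathbb Er(D_k)\le C\iota_k. \tag{5.10}
$$

*Step 3: Splitting the increments.* Write $D_k=D_k'+D_k''$, where $D_k'$ is the spectral part of $D_k$ with eigenvalues in $[-1,1]$. Then $\|D_k'\|_F^2+\operatorname{rank}D_k''=r(D_k)$, and
$$
A=A_{-L}+\sum_k2^{-k}D_k'+Q,\qquad Q:=\sum_k2^{-k}D_k''.
$$
We pair each of the three terms with $M$.

Since $\mathcal I(M;A_{-L})\le\iota_{-L}\to0$, Pinsker's inequality gives $\mathbb E\langle A_{-L},M\rangle=o(1)$.

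Next, $\mathcal I(M;A_{k-1},A_k)\le2\iota_k$ by conditional independence. The hypothesis on $M$, together with (A.4) and (5.10), gives
$$
\mathbb E\langle D_k',M\rangle\le\mathbb E\|D_k'\|_F^2+2\iota_k\le C\iota_k.
$$
So the second term contributes at most $Cw+o(1)$.

Finally, $\langle Q,M\rangle\le\|Q\|_*$. For each $-L\le k\le L$,
$$
Q=\sum_{i\le k}2^{-i}D_i''+2^{-k}\Delta_k-\sum_{i>k}2^{-i}D_i'.
$$
The last sum has spectral norm at most $2^{-k}$. Hence $Q$ has at most $r(\Delta_k)+\sum_{i\le k}r(D_i)$ singular values above $2^{1-k}$. For large $L$ we have $\|\Delta_{-L}\|_2\le1$, so the case $k=-L$ also shows that $\|Q\|_2\le2^{1+L}$. Summing over dyadic ranges gives
$$
\|Q\|_*\le\sum_{-L<k\le L}2^{1-k}\Big\{r(\Delta_k)+\sum_{i\le k}r(D_i)\Big\}+2^{1-L}d.
$$
By (5.10), $\mathbb E\|Q\|_*\le Cw+o(1)$. Letting $L\to\infty$ proves (5.8). $\square$

*Proof of Theorem 4.1.* By (A.2) and Theorem A.1, $c_1S/\sqrt\lambda\preceq g$ for an absolute constant $c_1$. Lemma A.2 then provides a standard Gaussian vector $G$ with
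$$
\mathbb E(G\mid S)=c_1S/\sqrt\lambda,\qquad0\le\operatorname{Cov}(G\mid S)\le I_d.
$$
Consequently,
$$
\frac{c_1^2}\lambda\Gamma=\mathbb E(GG^T-I_d\mid S)+M,\qquad M:=\mathbb E\operatorname{Cov}(G\mid S)-\operatorname{Cov}(G\mid S), \tag{5.11}
$$
and $\|M\|_2\le1$.

The other two matrices in (5.11) satisfy $\mathbb Ee^{\langle A,\cdot\rangle}\le e^{C\|A\|_F^2}$ whenever $\|A\|_2\le c$. For the left side this is Theorem 3.1. For the Gaussian term it follows from Jensen's inequality and the moment generating function of a chi-squared variable. By the Cauchy–Schwarz inequality, $M$ satisfies a bound of the same form.

Lemma 5.2, applied to a small absolute multiple of $M$, now gives $M\preceq CH$. Also, $\mathbb E(GG^T-I_d\mid S)\preceq2H$ by (5.7). Hence
$$
\Gamma\preceq C\lambda H.
$$

Averaging independent copies and using (5.7), we obtain $\bar\Gamma_n\preceq C\lambda(W_n-W_n')$. The law of $W_n-W_n'$ is invariant under the maps $M\mapsto\pm DMD$, so Lemma 5.1 completes the proof. $\square$

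### 5.4. Proof of Theorem 4.2

Taking $\Psi=\|\cdot\|^p$ in Theorem 4.1 proves (i) for $\hat T-T$ and for $\check\Sigma-\mathbb E\check\Sigma$.

To treat the bias $B:=\mathbb E\check\Sigma-\Sigma$, choose a symmetric $A$ with $\langle A,B\rangle=\|B\|$ and $|\langle A,\cdot\rangle|\le\|\cdot\|$. The variable $\langle A,W_n-I_d\rangle$ has variance $2\|A\|_F^2/n$. Its $L^1$ and $L^2$ norms are comparable by (A.5) and Hölder's inequality. Thus (2.2) gives
$$
\|B\|\le\|A\|_F/\sqrt n\le C\,\mathbb E\|W_n-I_d\|.
$$

For $\hat\Sigma$, expand the sine series:
$$
\hat\Sigma-\Sigma=\sum_{k\text{ odd}}a_k\sum_{l=1}^k\hat T^{\circ(l-1)}\circ T^{\circ(k-l)}\circ(\hat T-T).
$$
As in Lemma 5.1, each term of the inner sum is a convex combination of matrices $D(\hat T-T)D$. A sign invariant seminorm therefore satisfies
$$
\|\hat\Sigma-\Sigma\|\le\tfrac\pi2\cosh\big(\tfrac\pi2\big)\|\hat T-T\|.
$$
This proves (i).

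For (ii), let $Y:=\|W_n-I_d\|$, $p:=\frac13\log(1/\alpha)\ge2$ and $\nu:=(\mathbb EY^p)^{1/p}$. We may assume $\nu>0$. By (A.5) and the Paley–Zygmund inequality,
$$
\mathbb P(Y>\nu/2)\ge(1-2^{-p})^2\,9^{-p}\ge12^{-p}>\alpha.
$$
Hence $\nu\le2t$. Markov's inequality and (i) give $\mathbb P(\|E\|>2e^3C\lambda t)\le e^{-3p}=\alpha$. $\square$

## 6. Discussions

We have shown that the Gaussian inequality (1.1) holds for Kendall's tau up to an absolute constant. No assumption is made on the moments, the marginal transformations or the spectrum of $\Sigma$. Since the argument concerns only $\operatorname{sign}(Z)$, it also applies to correlation estimation from one-bit Gaussian samples.

The benchmark in Theorem 4.1 is isotropic, so it does not record gains from a small effective rank. In general it cannot be replaced by the error of the sample covariance matrix under the same $\Sigma$. For instance, let $Z_1,Z_2$ be independent, $Z_3=(Z_1+Z_2)/\sqrt2$ and $v=(1,1,-\sqrt2)^T$. Then $v^TZ=0$, while $(v^TS)^2$ is not constant. Finding a benchmark that is tight for each individual $\Sigma$ remains open.

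## Appendix

This section lists the known results used above.

Chen et al. [7, Theorem 1] proved the following. If $\Sigma\le\lambda I_d$ is a correlation matrix and the functions $F_j$ are nonnegative and measurable, then
$$
\mathbb E\prod_jF_j(Z_j)\le\prod_j\{\mathbb EF_j(Z_j)^\lambda\}^{1/\lambda}. \tag{A.1}
$$
In particular,
$$
\mathbb Ee^{\langle v,S\rangle}\le\prod_j\cosh(\lambda v_j)^{1/\lambda}\le e^{\lambda\|v\|_2^2/2}. \tag{A.2}
$$

Let $a$ be a square integrable random vector, and let $g'$ be an independent standard Gaussian vector. The minimum mean squared error $e(s)$ for estimating $a$ from $sa+g'$ is nonincreasing in $s$, and by Guo et al. [11],
$$
\mathcal I(a;sa+g')=\int_0^su\,e(u)\,du. \tag{A.3}
$$

If $\mathbb Ee^{f(u,V)}\le1$ for every fixed $u$, the Donsker–Varadhan inequality gives
$$
\mathbb Ef(U,V)\le\mathcal I(U;V). \tag{A.4}
$$

Let $Y$ be a seminorm of a vector valued Gaussian chaos of order two. Borell's hypercontractive inequality [8, Section 3.2] gives
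$$
(\mathbb EY^{2p})^{1/(2p)}\le3(\mathbb EY^p)^{1/p},\qquad p\ge2. \tag{A.5}
$$

**Theorem A.1** (van Handel [21, Theorem 1.1]). *If $\mathbb Ee^{\langle v,V\rangle}\le e^{\|v\|_2^2/2}$ for all $v$, then $V\preceq Cg$, where $g$ is standard Gaussian.*

The last statement is a form of the coupling in [14]. We include a short proof for completeness.

**Lemma A.2.** *Let $V\preceq g$ take finitely many values. There is a standard Gaussian vector $G$, coupled with $V$, such that $\mathbb E(G\mid V)=V$ and $\operatorname{Cov}(G\mid V)\le I_d$.*

*Proof.* Let $V=v_i$ with probability $p_i>0$. For vectors $u_i$ and real numbers $m_i$, define
$$
J(u,m):=\mathbb E\log\sum_ie^{\langle u_i,g\rangle+m_i}-\sum_ip_i(\langle u_i,v_i\rangle+m_i).
$$
The convex order gives $J\ge0$. A smooth function that is bounded below has a sequence of points along which its gradient tends to zero. Along such a sequence, the functions
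$$
q_i(x):=\frac{e^{\langle u_i,x\rangle+m_i}}{\sum_le^{\langle u_l,x\rangle+m_l}}
$$
satisfy $\mathbb Eq_i(g)\to p_i$ and $\mathbb E\,gq_i(g)\to p_iv_i$.

Each $q_i$ is log-concave. By the Brascamp–Lieb variance inequality [4], the standard Gaussian law reweighted by $q_i$ has covariance at most $I_d$.

Pass to a subsequence along which every $q_i$ converges weakly in the Gaussian $L^2$ space. The limits $\bar q_i$ are nonnegative and sum to one, and the moments of order at most two converge. The coupling defined by $\mathbb P(V=v_i\mid G)=\bar q_i(G)$ has the required properties. $\square$
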